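\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{conj}{Conjecture}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Spread of Coherent Opinions on a Graph:\\ Odd Cycles and the Frustration Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We place coherent opinions at the vertices of a weighted graph and maximise the weighted sum of $2^{\alpha}\E|X_i-X_j|^{\alpha}$ over the edges. For $0<\alpha\le 2$, the maximum falls short of the total weight by an amount comparable to the frustration index of the graph, with constants depending only on $\alpha$. For $\alpha=1$ the best constant in the lower estimate is $4\sqrt2-5$. For $\alpha=2$ the best constant among planar graphs is $6\sqrt[3]{4}-9$, and every odd cycle of length at least $7$ attains it. Among all graphs, the best constant for $\alpha=2$ lies between $\frac13$ and this number.
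\end{abstract}

\section{Introduction}
\subsection{Background and contributions}

Can every expert in a network disagree strongly with all of their neighbours? Let $G=(V,E)$ be a finite simple graph with edge weights $w_{ij}\ge0$, equal to $1$ if none are given. A vector of opinions $X=(X_i)_{i\in V}$ is called coherent, written $X\in\mathcal C$, if
$$X_i=\PP(A|\mathcal G_i),\qquad i\in V,$$
for one event $A$ and some $\sigma$-fields $\mathcal G_i$. We study
$$S_\alpha(G)=\sup_{X\in\mathcal C}\ \sum_{ij\in E}w_{ij}\,\E|X_i-X_j|^\alpha ,$$
where the probability space, the event and the $\sigma$-fields are all free.

A single edge has $S_\alpha=2^{-\alpha}$ for $0<\alpha\le2$. See \cite{pitman} for $\alpha=1$, and \cite{source,abst} for the whole range. It is therefore natural to consider the \emph{deficit}
$$\Delta_\alpha(G)=\sum_{ij\in E}w_{ij}\ -\ 2^\alpha S_\alpha(G)\ \ge\ 0 .$$
Let $\ell(G)$ be the \emph{frustration index} of $G$, the least weight of a set of edges whose deletion leaves a bipartite graph. It equals the total weight minus the weight of a maximum cut. If we take $\PP(A)=\frac12$, reveal $A$ to one side of a maximum cut and tell the other side nothing, we get
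\begin{equation}\label{easy}\Delta_\alpha(G)\le \ell(G).\end{equation}
Our question is how much of this loss can be avoided by using partial information.

The earlier results known to us concern complete graphs. \textit{Cichomski} \cite{source} observed that all opinions about $A$ lie on a sphere in $L^2$. He deduced that $S_2(K_n)\le n^2/16$, with equality for even $n$. \textit{Arieli} and \textit{Babichenko} \cite{population} obtained this bound as well, and noticed that (\ref{easy}) is strict for the triangle. The sphere is also used, for two experts, in \cite{abst,kravchenko}. \textit{Cichomski} and \textit{Os\k{e}kowski} \cite{range} found the largest expected range of $n$ opinions. For $n=3$ it is $2-\sqrt2$, which means that $S_1(K_3)=4-2\sqrt2$.

On a general graph, the sphere argument yields the semidefinite relaxation of the maximum cut problem \cite{gw}, and this cannot answer our question. On the odd cycle $C_n$, a star polygon inscribed in a great circle shows that the sphere alone proves no more than
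$$\Delta_2(C_n)\ \ge\ n\sin^2\frac{\pi}{2n},$$
which tends to $0$, while $\ell(C_n)=1$. Our first result says that coherent opinions are much more rigid than points on a sphere: a fixed share of the loss is unavoidable.

\begin{theo}\label{main} For every $\alpha\in(0,2]$ and every weighted graph $G$,
$$\frac{\alpha}{6}\,\ell(G)\ \le\ \Delta_\alpha(G)\ \le\ \ell(G).$$
The constant $1$ in the upper bound is the best possible.\end{theo}

\noindent For $\alpha=1$ we determine this share exactly. The case of the triangle is the result of \cite{range} quoted above.

\begin{theo}\label{one} For every weighted graph $G$,
$$\Delta_1(G)\ \ge\ (4\sqrt2-5)\,\ell(G),$$
with equality for every odd cycle.\end{theo}

\noindent For $\alpha=2$ the corresponding role is played by
$$\kappa=6\sqrt[3]{4}-9=0.5244\ldots$$

\begin{theo}\label{two} \
\begin{enumerate}
\item[(a)] For every odd $n\ge7$ we have $\Delta_2(C_n)=\kappa$. That is, with $X_{n+1}=X_1$,
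$$\sup_{X\in\mathcal C}\ \sum_{i=1}^n\E|X_i-X_{i+1}|^2=\frac{n+9-6\sqrt[3]{4}}{4}.$$
\item[(b)] If $G$ has no $K_5$ minor, in particular if $G$ is planar, then $\Delta_2(G)\ge\kappa\,\ell(G)$.
\item[(c)] Let $k\ge11$ be odd. Let $G^{(k)}$ arise from any weighted graph $G$ by replacing each edge $ij$ with a path of $k$ edges of weight $w_{ij}$. Then $\Delta_2(G^{(k)})=\kappa\,\ell(G)$.
\end{enumerate}\end{theo}

\noindent Finally, $\kappa$ is asymptotically the right constant for all graphs when every edge is close to extremal. Put
$$\eta_{ij}=1-4\,\E|X_i-X_j|^2 .$$

\begin{theo}\label{near} For every weighted graph $G$ and every $X\in\mathcal C$,
$$\kappa\,\ell(G)\ \le\ \sum_{ij\in E}w_{ij}\,\eta_{ij}\big(1+4\sqrt{\eta_{ij}}\big),$$
and $\kappa$ cannot be replaced by a larger number.\end{theo}

\noindent We do not determine the best constant in $\Delta_2\ge\mathrm{const}\cdot\ell$ over all graphs. The results above place it in $[\frac13,\kappa]$.

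\subsection{An alternative characterisation}

We measure each opinion by how far it leans towards the truth. For $X\in\mathcal C$ put
$$\varepsilon=2\cdot\mathbf 1_A-1,\qquad Y_i=2X_i-1=\E(\varepsilon|\mathcal G_i),\qquad Z_i=\varepsilon Y_i\in[-1,1],$$
so that $|Z_i-Z_j|=2|X_i-X_j|$. We write $z^{\pm}=\max(\pm z,0)$, and for $y\in[0,1]$ we set
$$r(y)=\frac{1-y}{1+y},\qquad g(y)=\frac{2y^2}{1+y}=r(y)+2y-1,\qquad v(y)=y^2r(y).$$
The next proposition is a form of the symmetrisation in \cite{multi}. It also reflects the principle of \cite{conditional} that, given the true state, coherence restricts only the laws of individual opinions.

\begin{prop}\label{char} \
\begin{enumerate}
\item If $X\in\mathcal C$ and $f$ is a bounded Borel function on $[0,1]$ with $f(0)=0$, then
$$\E f(Z_i^-)=\E\big[r(Z_i^+)f(Z_i^+)\big].$$
\item Let $(Z_i)_{i\in V}$ be any random vector with finitely many values in $[-1,1]^V$, such that
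$$\PP(Z_i=-t)=r(t)\,\PP(Z_i=t)\qquad\text{for all } i\in V,\ t\in(0,1].$$
Then it arises as above from some $X\in\mathcal C$ with $\PP(A)=\frac12$.
\end{enumerate}\end{prop}
\noindent\textit{Proof}: The variable $(\varepsilon-Y_i)\operatorname{sgn}(Y_i)f(|Y_i|)/(1+|Y_i|)$ has mean zero. It equals $r(Z_i)f(Z_i)$ if $Z_i\ge0$, and $-f(-Z_i)$ if $Z_i<0$. This gives the first part.

For the second, take a fair sign $\varepsilon$ independent of $Z$, and put $A=\{\varepsilon=1\}$, $Y_i=\varepsilon Z_i$. For $t>0$,
$$\E(\varepsilon|Y_i=\pm t)=\pm\frac{1-r(t)}{1+r(t)}=\pm t,$$
while $\E(\varepsilon|Y_i=0)=0$. Hence $X_i=(1+Y_i)/2$ equals $\PP(A|Y_i)$. \ $\square$

\section{Reduction to labelled graphs}

In this section we pass from coherent vectors to labellings of the vertices by numbers in $[0,1]$. We then solve the labelling problem on odd cycles.

\subsection{Reformulation of the problem}

\begin{defi} The costs of an edge with labels $y,y'\in[0,1]$ are
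$$c_1(y,y')=g(\min(y,y'))+r(\max(y,y')),\qquad c_2(y,y')=2yy'+r(y)+r(y')-1.$$\end{defi}
\noindent Since $r(y)=(1-y)^2+v(y)=g(y)+1-2y$, we also have
\begin{align}
c_2(y,y')&=(y+y'-1)^2+v(y)+v(y')\label{form1}\\
&=2(1-y)(1-y')+g(y)+g(y')-1.\label{form2}
\end{align}
Both costs are nonnegative, with $c_\alpha(y,1)=g(y)$, $c_\alpha(y,0)=r(y)$ and $c_\alpha(0,1)=0$.

\begin{prop}\label{red} For $\alpha\in\{1,2\}$ and $X\in\mathcal C$,
$$1-2^\alpha\,\E|X_i-X_j|^\alpha\ \ge\ \E\,c_\alpha(Z_i^+,Z_j^+).$$
For $\alpha=1$, equality holds if $Z_i$ and $Z_j$ are never both negative. For $\alpha=2$, it holds if each of them equals $1$ whenever the other is negative.\end{prop}
\noindent\textit{Proof}: Let $f(t)=(1+t)^\alpha-1$. For $z,z'\in[-1,1]$ we have
$$|z-z'|^\alpha\ \le\ |z^+-z'^+|^\alpha+f(z^-)+f(z'^-),$$
with equality in the stated cases. For $\alpha=1$ this is the triangle inequality. For $\alpha=2$ it is clear when the signs agree, and for $z=-b<0\le z'$ it reduces to $2bz'\le2b$.

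By Proposition \ref{char}, $1-\E|Z_i-Z_j|^\alpha$ is therefore at least the expectation of
$$1-|y-y'|^\alpha-r(y)f(y)-r(y')f(y'),\qquad y=Z_i^+,\ y'=Z_j^+.$$
This expression equals $c_\alpha(y,y')$. For $\alpha=1$, use $y-yr(y)=g(y)$ and $1-y-yr(y)=r(y)$. For $\alpha=2$, use $y^2+(2y+y^2)r(y)=1-r(y)$. \ $\square$

\medskip\noindent In the language of \cite{conditional}, the function $f$ is a choice of dual variables. The equality cases supply our extremal examples.

\begin{coro}\label{build} Fix $\alpha\in\{1,2\}$ and $t\in(0,1)$. Let $(y_i)_{i\in V}$ be a random labelling with values in $\{0,t,1\}$, such that $\PP(y_i=0)\ge\PP(y_i=t)$ for every $i$. If $\alpha=1$, assume that two zeros are never adjacent. If $\alpha=2$, assume that every neighbour of a zero has label $1$. Then
$$\Delta_\alpha(G)\ \le\ \E\sum_{ij\in E}w_{ij}\,c_\alpha(y_i,y_j).$$\end{coro}
\noindent\textit{Proof}: Obtain $Z_i$ from $y_i$ by changing the label $0$ to $-t$ with a probability chosen so that $\PP(Z_i=-t)=r(t)\PP(y_i=t)$. This is possible because $r(t)<1$. Then $Z_i^+=y_i$, and Propositions \ref{char} and \ref{red} apply. \ $\square$

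\subsection{Solution of the cycle problem}

The cost of a sequence $y_0,\dots,y_m$ in $[0,1]$ will mean $\sum_{i<m}c_2(y_i,y_{i+1})$. On a sphere, the mismatch caused by an odd cycle can be spread thinly over all the edges. The following lemma shows that a cheapest labelling never does this.

\begin{lemma}\label{three} Fix $y_0,y_4\in[0,1]$, and let $y_1,y_2,y_3\in[0,1]$ minimise the cost of $y_0,\dots,y_4$. Then at least one of $y_1,y_2,y_3$ belongs to $\{0,1\}$. Moreover, if $y_2=0$, then $y_1=y_3=1$.\end{lemma}
\noindent\textit{Proof}: Put $x_i=1+y_i$. Up to an additive constant, the cost is
$$\Phi=2(y_0y_1+y_1y_2+y_2y_3+y_3y_4)+\frac4{x_1}+\frac4{x_2}+\frac4{x_3},$$
so that $\partial\Phi/\partial y_2=2(y_1+y_3)-4/x_2^2$. If $y_2=0$, this derivative must be nonnegative, which forces $y_1=y_3=1$.

Now suppose that $y_1,y_2,y_3\in(0,1)$. The derivative vanishes, so $(x_1+x_3)/2=1+x_2^{-2}$. The Hessian
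$$\begin{pmatrix}8x_1^{-3}&2&0\\2&8x_2^{-3}&2\\0&2&8x_3^{-3}\end{pmatrix}$$
is positive semidefinite. Testing it on the vector $(-x_1^3/4,\ 1,\ -x_3^3/4)$ gives
$$\frac{8}{x_2^3}\ \ge\ \frac{x_1^3+x_3^3}{2}\ \ge\ \Big(\frac{x_1+x_3}{2}\Big)^3=\Big(1+\frac1{x_2^2}\Big)^3 .$$
Taking cube roots, we get $(1-1/x_2)^2\le0$. Thus $y_2=0$, a contradiction. \ $\square$

\begin{theo}\label{cyc} Let $n$ be odd and let $y_0,\dots,y_n\in[0,1]$ satisfy $y_n=y_0$. If $n\ge5$, or if $y_0=1$, then the cost of this sequence is at least $\kappa$. The sequence $1,a,a,1$ with $a=\sqrt[3]2-1$ costs exactly $\kappa$.\end{theo}
\noindent\textit{Proof}: The sequence $1,1$ costs $1>\kappa$. With $x=1+y$ and $x'=1+y'$, the sequence $1,y,y',1$ costs
$$2xx'+\frac4x+\frac4{x'}-9\ \ge\ 3\sqrt[3]{32}-9=\kappa,$$
by the inequality of arithmetic and geometric means. Equality holds for $x=x'=\sqrt[3]2$.

For $n\ge5$, take a labelling of $C_n$ of least cost. By Lemma \ref{three}, no three consecutive labels lie in $(0,1)$, and each $0$ lies between two $1$'s. In particular, the label $1$ occurs. Cut the cycle into arcs at all its occurrences. An arc containing a $0$ must be $1,0,1$, and any other arc has at most two inner vertices. Since $n$ is odd, some arc has odd length, hence length $1$ or $3$. That arc alone costs at least $\kappa$. \ $\square$

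\medskip\noindent To use this theorem on other graphs, we turn it into an inequality for a single edge.

\begin{coro}\label{pot} There is a continuous function $F:[0,1]\to[-1,1]$, with $F(0)=-1$ and $F(1)=1$, such that for all $y,y'\in[0,1]$,
$$\frac{|F(y)+F(y')|}{2}\le\frac{c_2(y,y')}{\kappa},\qquad 1-|F(y)|\le\frac{8v(y)}{\kappa}.$$\end{coro}
\noindent\textit{Proof}: Let $o(y)$ and $e(y)$ be the infima of the costs of sequences $1=y_0,\dots,y_m=y$, with $m\ge1$ odd and even, respectively. Both are continuous, because $c_2$ is Lipschitz. Appending one term to a sequence shows that
$$|o(y)-e(y')|\le c_2(y,y').$$
Hence $D=o-e$ satisfies $|D(y)+D(y')|\le2c_2(y,y')$. We have $o(0)=e(1)=0$, and $e(0)=o(1)\ge\kappa$ by Theorem \ref{cyc}.

Let $F$ be $D/\kappa$ truncated to $[-1,1]$. It has the required values at $0$ and $1$. Truncation is odd and $1$-Lipschitz, so the first inequality holds. Using it with $y'=1$ and with $y'=0$, we get
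$$1-|F(y)|\le\frac2\kappa\min(g(y),r(y)).$$
It remains to note that $g=2v/(1-y)\le4v$ for $y\le\frac12$, and $r=v/y^2\le4v$ for $y\ge\frac12$. \ $\square$

\section{Solutions for $\E|X_i-X_j|$ and $\E|X_i-X_j|^2$}

We shall repeatedly use the fact that any random signs $(\sigma_i)_{i\in V}$ satisfy
\begin{equation}\label{round}\ell(G)\ \le\ \sum_{ij\in E}w_{ij}\,\PP(\sigma_i=\sigma_j).\end{equation}

\subsection{General bound for $\alpha=1$}

\noindent\textit{Proof of Theorem \ref{one}}: Write $\kappa_1=4\sqrt2-5$. We have
\begin{equation}\label{gr}g(y)+r(y)=2(1+y)+\frac4{1+y}-5\ \ge\ \kappa_1,\end{equation}
with equality at $s=\sqrt2-1$. Fix a labelling $(y_i)\in[0,1]^V$ and let $U$ be uniform on $[0,\kappa_1]$. Put $\sigma_i=1$ if $g(y_i)>U$, and $\sigma_i=-1$ otherwise. Since $g$ is increasing, for $y_i\le y_j$ we get
$$\kappa_1\PP(\sigma_i=\sigma_j)\ \le\ g(y_i)+\big(\kappa_1-g(y_j)\big)^+\ \le\ g(y_i)+r(y_j)=c_1(y_i,y_j).$$
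By (\ref{round}), every labelling satisfies $\sum w_{ij}c_1(y_i,y_j)\ge\kappa_1\ell(G)$. Applying this to $y_i=Z_i^+$ and using Proposition \ref{red}, we obtain $\Delta_1(G)\ge\kappa_1\ell(G)$.

On an odd cycle, take a uniformly random rotation of the labelling
$$s,\ 1,\ 0,\ 1,\ 0,\ \dots,\ 1,\ 0 .$$
It satisfies the assumptions of Corollary \ref{build}, and its total cost is $g(s)+r(s)=\kappa_1$. \ $\square$

\subsection{Odd cycles and planar graphs}

We need the sphere of \cite{source,abst} in the following normalisation. Put $u_i=2Y_i-\varepsilon\in L^2$. Since $\E\,\varepsilon Y_i=\E Y_i^2$ and $\|u_i-u_j\|^2=16\,\E|X_i-X_j|^2$, we have
\begin{equation}\label{sphere}\|u_i\|=1,\qquad \|u_i+u_j\|^2=4\eta_{ij}.\end{equation}
In particular $\eta_{ij}\in[0,1]$.

\begin{prop}\label{odd} For every $X\in\mathcal C$ and every odd cycle $C$ in $G$, we have $\sum_{ij\in C}\eta_{ij}\ge\kappa$.\end{prop}
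\noindent\textit{Proof}: If $C$ has length at least $5$, combine Proposition \ref{red} with Theorem \ref{cyc}. For a triangle, (\ref{sphere}) gives
$$4(\eta_{12}+\eta_{23}+\eta_{13})=3+\|u_1+u_2+u_3\|^2\ge3>4\kappa.\quad\square$$

\noindent We also recall a special case of \textit{Guenin}'s characterisation of weakly bipartite graphs \cite{guenin}.

\begin{theo}\label{weak} Let $G$ have no $K_5$ minor and let $w\ge0$. Then $\ell(G)$ is the minimum of $\sum_ew_ex_e$ over all $x\in[0,\infty)^E$ such that $\sum_{e\in C}x_e\ge1$ for every odd cycle $C$.\end{theo}

\noindent\textit{Proof of Theorem \ref{two} (a), (b)}: By Proposition \ref{odd}, the vector $\eta/\kappa$ is admissible in Theorem \ref{weak}. This proves (b), and the lower bound on $\Delta_2(C_n)$ in (a). For the upper bound, take a uniformly random rotation of
$$a,\ a,\ 1,\ 0,\ 1,\ 0,\ \dots,\ 0,\ 1 .$$
For $n\ge7$ this labelling has $(n-3)/2\ge2$ zeros, each between two $1$'s. So Corollary \ref{build} applies, and the total cost is $\kappa$ by Theorem \ref{cyc}. \ $\square$

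\subsection{Subdivided graphs}

\noindent\textit{Proof of Theorem \ref{two} (c)}: Fix any labelling of $G^{(k)}$, and let $y_0,\dots,y_k$ be the labels on the path replacing one edge of $G$. We claim that this path costs at least
\begin{equation}\label{path}\kappa\Big(1-\frac{|F(y_0)-F(y_k)|}{2}\Big).\end{equation}
We may assume that the inner labels minimise the cost. By Lemma \ref{three}, some $y_m$ is then $0$ or $1$. Put $F_t=(-1)^tF(y_t)$, so that $F_m=\pm1$. By Corollary \ref{pot}, the cost is at least
$$\frac\kappa2\sum_{t<k}|F_t-F_{t+1}|\ \ge\ \frac\kappa2\big(|F_0-F_m|+|F_m-F_k|\big)=\frac\kappa2\big(2-F_m(F_0+F_k)\big).$$
As $k$ is odd, this proves the claim.

Give each vertex $i$ of $G$ the sign of $F(y_i)-U$, where $U$ is uniform on $[-1,1]$. Then (\ref{path}) is $\kappa$ times the probability that the two ends of the path get equal signs. By (\ref{round}), every labelling of $G^{(k)}$ has weighted cost at least $\kappa\ell(G)$. Proposition \ref{red} now gives $\Delta_2(G^{(k)})\ge\kappa\ell(G)$.

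For the reverse inequality, fix a maximum cut of $G$. Toss a fair coin to decide which side is labelled $1$ and which is labelled $0$. Label the path of each cut edge alternately by $0$ and $1$, at no cost. On the path of an uncut edge, put $y_j=y_{j+1}=a$, and alternate $0$ and $1$ from both ends towards this pair. Here $j$ is chosen uniformly from
$$\{1,\ k-2\}\ \text{ if the ends have label }1,\qquad\{4,\ k-5\}\ \text{ if the ends have label }0.$$
In each case $y_{j-1}=y_{j+2}=1$, so the path costs $\kappa$. Every neighbour of a zero has label $1$.

Since $k\ge11$, the four possible pairs $\{j,j+1\}$ are disjoint. Each of their eight vertices thus has label $a$ with probability $\frac14$. Each of them also has label $0$ with probability at least $\frac14$. Indeed, $y_1=y_5=0$ when $j=k-2$, and $y_2=y_4=0$ when $j=k-5$, and the other four vertices are handled by the symmetry $t\mapsto k-t$. Corollary \ref{build} gives $\Delta_2(G^{(k)})\le\kappa\ell(G)$. \ $\square$

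\begin{rem} The unweighted maximum cut problem is NP-hard \cite{gjs}. By part (c), and since $\kappa>\frac12$, so is computing $S_2(G)$ for unweighted graphs to within an additive error $\frac1{16}$. A different reduction from maximum cut, for persuasion of receivers arranged in a hierarchy, appears in \cite{forest}.\end{rem}

\section{Bounds for arbitrary graphs}

For $\alpha=2$, labellings alone cannot give Theorems \ref{main} and \ref{near}. The constant labelling $0.46$ costs less than $0.163$ per edge, while $\ell(G)$ may be nearly half of the total weight. We therefore combine labellings with the sphere. Labels near $0$ or $1$ will determine a sign directly, and a random hyperplane will decide the rest.

\subsection{A universal lower bound}

The first lemma is the rounding of \textit{Goemans} and \textit{Williamson} \cite{gw}.

\begin{lemma}\label{hyper} For $X\in\mathcal C$ there is a vector of fair signs $(\xi_i)_{i\in V}$, independent of $Z$, such that
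$$q_{ij}:=\PP(\xi_i=\xi_j)=\frac2\pi\arcsin\sqrt{\eta_{ij}}\ \le\ \sqrt{\eta_{ij}} .$$\end{lemma}
\noindent\textit{Proof}: Take an independent standard Gaussian vector $\Gamma$ in the span of the $u_i$, and put $\xi_i=\operatorname{sgn}\langle\Gamma,u_i\rangle$. Then $q_{ij}=\theta/\pi$, where $\theta$ is the angle between $u_i$ and $-u_j$. By (\ref{sphere}), $\sin(\theta/2)=\sqrt{\eta_{ij}}$. The last inequality follows from convexity of $\arcsin$ on $[0,1]$. \ $\square$

\begin{prop}\label{third} For every $X\in\mathcal C$ there are random signs $(\sigma_i)_{i\in V}$ with $\PP(\sigma_i=\sigma_j)\le3\eta_{ij}$ for all $i\ne j$.\end{prop}
\noindent\textit{Proof}: The function $g$ is convex, so it dominates the maximum of its tangents at $0,\frac13,\frac35,1$, namely
$$\tilde g(y)=\max\Big(0,\ \frac{7y-1}{8},\ \frac{39y-9}{32},\ \frac{3y-1}{2}\Big).$$
This function is affine between the nodes $0,\frac17,\frac5{11},\frac79,1$, where it takes the values $0,0,\frac3{11},\frac23,1$. By (\ref{form2}),
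$$\tilde c(y,y'):=2(1-y)(1-y')+\tilde g(y)+\tilde g(y')-1\ \le\ c_2(y,y').$$
At pairs of nodes, the symmetric function $\tilde c$ has the following values.
$$\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cc|c|cc}
 &0&1/7&5/11&7/9&1\\ \hline
0&1&5/7&4/11&1/9&0\\
1/7& &23/49&16/77&1/21&0\\ \hline
5/11& & &17/121&2/11&3/11\\ \hline
7/9& & & &35/81&2/3\\
1& & & & &1
\end{array}$$
Given $Z$, round each $Z_i^+$ to one of the two surrounding nodes, so that the result $T_i$ has conditional mean $Z_i^+$. Do this independently for different vertices, and independently of $\xi$. Between consecutive nodes $\tilde c$ is affine in each variable, so Proposition \ref{red} gives
$$\E\,\tilde c(T_i,T_j)=\E\,\tilde c(Z_i^+,Z_j^+)\le\eta_{ij}.$$
Put
$$\sigma_i=\begin{cases}-1&\text{if }T_i<5/11,\\ \xi_i&\text{if }T_i=5/11,\\ 1&\text{if }T_i>5/11.\end{cases}$$
If $\eta_{ij}\ge\frac13$, there is nothing to prove. Otherwise $q_{ij}<\frac25$, because $\sin^2\frac\pi5=\frac{5-\sqrt5}{8}>\frac13$. Let $p=\PP(\sigma_i=\sigma_j|T)$. There are four cases.
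\begin{itemize}
\item If $T_i,T_j$ lie strictly on the same side of $\frac5{11}$, then $p=1$ and $\tilde c\ge\frac{35}{81}>\frac13$.
\item If they lie strictly on opposite sides, then $p=0$ and $\tilde c\ge0$.
\item If exactly one of them equals $\frac5{11}$, then $p=\frac12$ and $\tilde c\ge\frac2{11}>\frac16$.
\item If both equal $\frac5{11}$, then $p<\frac25$ and $\tilde c=\frac{17}{121}>\frac2{15}$.
\end{itemize}
In every case $p\le3\tilde c(T_i,T_j)$, and it remains to take expectations. \ $\square$

\medskip\noindent\textit{Proof of Theorem \ref{main}}: Since $t\mapsto t^{\alpha/2}$ is concave,
\begin{equation}\label{jensen}1-2^\alpha\E|X_i-X_j|^\alpha\ \ge\ 1-(1-\eta_{ij})^{\alpha/2}\ \ge\ \frac\alpha2\,\eta_{ij}.\end{equation}
Together with Proposition \ref{third} and (\ref{round}), this gives the lower bound. The upper bound is (\ref{easy}).

To see that its constant is optimal, take the triangle with weights $w_{13}=w_{23}=M\ge1$ and $w_{12}=1$. It has $\ell=1$. Consider any coherent triple whose total weighted deficit is at most $1$. By (\ref{jensen}), $\eta_{13},\eta_{23}\le2/(\alpha M)$, and then (\ref{sphere}) yields
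$$1-\eta_{12}=\frac{\|u_1-u_2\|^2}{4}\le\frac{\big(\|u_1+u_3\|+\|u_2+u_3\|\big)^2}{4}\le\frac{8}{\alpha M}.$$
By (\ref{jensen}) again, $\Delta_\alpha\ge1-\big(8/(\alpha M)\big)^{\alpha/2}$, which tends to $1$ as $M\to\infty$. \ $\square$

\subsection{Sharpening for nearly extremal opinions}

We now replace the five nodes by the function $F$ of Corollary \ref{pot}. The use of a random threshold which leaves some vertices undecided is borrowed from \textit{Trevisan} \cite{trevisan}.

\medskip\noindent\textit{Proof of Theorem \ref{near}}: Write $F_i=F(Z_i^+)$, and let $U$ be uniform on $[0,1]$ and independent of $(Z,\xi)$. Put $\sigma_i=\operatorname{sgn}F_i$ if $|F_i|>U$, and $\sigma_i=\xi_i$ otherwise.

Condition on $Z$, and suppose that $|F_i|\ge|F_j|$. If $U<|F_j|$, the two signs agree exactly when $F_iF_j>0$. If $|F_j|<U<|F_i|$, they agree with probability $\frac12$. If $U>|F_i|$, they agree with probability $q_{ij}$. Adding these contributions, and using Corollary \ref{pot} and (\ref{form1}), we get
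\begin{align*}
\PP(\sigma_i=\sigma_j|Z)&=\frac{|F_i+F_j|}{2}+q_{ij}\big(1-\max(|F_i|,|F_j|)\big)\\
&\le\frac{c_2(Z_i^+,Z_j^+)}{\kappa}+\frac{4q_{ij}}{\kappa}\big(v(Z_i^+)+v(Z_j^+)\big)\ \le\ \frac{1+4q_{ij}}{\kappa}\,c_2(Z_i^+,Z_j^+).
\end{align*}
By Proposition \ref{red} and Lemma \ref{hyper}, $\kappa\,\PP(\sigma_i=\sigma_j)\le\eta_{ij}(1+4\sqrt{\eta_{ij}})$. The inequality now follows from (\ref{round}).

For the extremal vector on $C_n$ constructed in the proof of Theorem \ref{two} (a), every edge has $\eta_{ij}=\kappa/n$. The right-hand side of the inequality then tends to $\kappa$ as $n\to\infty$, while $\ell(C_n)=1$. So $\kappa$ cannot be increased. \ $\square$

\medskip\noindent Theorems \ref{two} and \ref{near} suggest the following statement, which we leave open.

\begin{conj} Every weighted graph $G$ satisfies $\Delta_2(G)\ge(6\sqrt[3]4-9)\,\ell(G)$.\end{conj}

\begin{thebibliography}{99}
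\bibitem{population} I. Arieli, Y. Babichenko, \textit{A population's feasible posterior beliefs}, arXiv:2202.01846.
\bibitem{conditional} I. Arieli, Y. Babichenko, F. Sandomirskiy, \textit{Feasible conditional belief distributions}, arXiv:2307.07672.
\bibitem{abst} I. Arieli, Y. Babichenko, F. Sandomirskiy, O. Tamuz, \textit{Feasible joint posterior beliefs}, J. Polit. Econ. 129 (2021).
\bibitem{pitman} K. Burdzy, J. Pitman, \textit{Bounds on the probability of radically different opinions}, Electron. Commun. Probab. 25 (2020).
\bibitem{source} S. Cichomski, \textit{Maximal spread of coherent distributions: a geometric and combinatorial perspective}, arXiv:2007.08022.
\bibitem{range} S. Cichomski, A. Os\k{e}kowski, \textit{The maximal difference among expert's opinions}, Electron. J. Probab. 26 (2021).
\bibitem{multi} S. Cichomski, A. Os\k{e}kowski, \textit{Contradictory predictions with multiple agents}, arXiv:2211.02446.
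\bibitem{gjs} M. R. Garey, D. S. Johnson, L. Stockmeyer, \textit{Some simplified NP-complete graph problems}, Theoret. Comput. Sci. 1 (1976).
\bibitem{gw} M. X. Goemans, D. P. Williamson, \textit{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM 42 (1995).
\bibitem{guenin} B. Guenin, \textit{A characterization of weakly bipartite graphs}, J. Combin. Theory Ser. B 83 (2001).
\bibitem{kravchenko} E. Kravchenko, \textit{Coherent distributions: Hilbert space approach and duality}, arXiv:2405.04375.
\bibitem{trevisan} L. Trevisan, \textit{Max Cut and the smallest eigenvalue}, SIAM J. Comput. 41 (2012).
\bibitem{forest} K. Zabarnyi, \textit{Designing information in a forest: algorithmic aspects}, arXiv:2611.16327.
\end{thebibliography}

\end{document}
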